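\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\R{\mathbb{R}}
\newcommand\tr{\operatorname{tr}}
\newcommand\cB{\mathcal{B}}
\newcommand\cD{\mathcal{D}}
\newcommand\cH{\mathcal{H}}
\newcommand\cK{\mathcal{K}}
\newcommand\cN{\mathcal{N}}
\newcommand\cT{\mathcal{T}}
\newcommand\cW{\mathcal{W}}

\title{Weighted RLT Constraints and Exact Convex Relaxations for Nonconvex Quadratically Constrained Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized SOC-RLT (GSRT) constraints of Jiang and Li tighten the semidefinite relaxation of a quadratically constrained quadratic program by writing each nonconvex constraint, in one of two prescribed ways, as a difference of squared norms. We introduce weighted RLT constraints and prove that they imply the GSRT constraints of every such decomposition. Our main result is that the new relaxation is exact, for every quadratic objective and in every dimension, when an arbitrary nonconvex quadratic constraint is intersected with a half-space or a slab. This removes the convexity assumption from theorems of Sturm and Zhang and of Burer and Anstreicher. The relaxation is semi-infinite, and we show that this is unavoidable: no finite semidefinite relaxation is exact for all objectives over $\{x\in\R^5:x_1x_2\le x_3x_4,\ x_5\ge0\}$. On the other hand, matrix inequalities of order $O(n\log^2(1/\epsilon))$ reach accuracy $\epsilon$. We also answer in the negative the question of whether GSRT-B dominates GSRT-A.
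\end{abstract}

\section{Introduction}
The subject of this paper is the quadratically constrained quadratic programming (QCQP) problem
\begin{eqnarray*}
{\rm(P)}~~~&\min& x^TQ_0x+c_0^Tx\\
&{\rm s.t.}&x^TQ_ix+c_i^Tx+d_i\le0,~i=1,\ldots,l,\\
&&a_j^Tx\le b_j,~j=1,\ldots,m,
\end{eqnarray*}
with $x\in\R^n$ and symmetric matrices $Q_i$. The convex and the nonconvex constraints are indexed by
\[
\mathcal C=\{i\ge1:Q_i\succeq0\},\qquad \cN=\{1,\ldots,l\}\setminus\mathcal C .
\]
Problem (P) is NP-hard, and global methods for it depend on lower bounds from convex relaxations. A standard choice is the semidefinite programming (SDP) relaxation together with the constraints of the reformulation-linearization technique (RLT) \cite{SA}, which are linearized products of linear constraints.

For a \emph{convex} quadratic constraint much more is known. Sturm and Zhang \cite{SZ} multiplied its second order cone (SOC) form by a linear constraint. They proved that the resulting SOC-RLT constraint closes the gap when $l=m=1$. For a ball and two parallel linear constraints, a case studied by Ye and Zhang \cite{YZ}, exactness was proved by Burer and Anstreicher \cite{BA}. Burer and Yang \cite{BY} extended it to linear constraints whose hyperplanes do not meet inside the ball. Products of two SOC constraints are treated in \cite{An,BA26}.

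Jiang and Li \cite{JL} carried the SOC-RLT idea over to \emph{nonconvex} constraints. Their generalized SOC-RLT (GSRT) constraints come in two types, A and B, and their main results \cite[Theorems 2.2 and 2.3]{JL} state that, for either type,
\begin{equation}\label{JLchain}
v({\rm P})\ge v({\rm SDP_{GSRT}})\ge v({\rm SDP_{SOC\mbox{-}RLT}})\ge v({\rm SDP_{RLT}})\ge v({\rm SDP}).
\end{equation}
In contrast to the convex case, the first inequality can be strict already for $l=m=1$ \cite[Example 1]{JL}. The exactness results that we know for a nonconvex quadratic constraint combined with linear ones all need extra structure. Jin et al.\ \cite{Jin} treat an SOC constraint with special linear constraints. Joyce and Yang \cite{JY} need a non-intersection assumption. The conditions in \cite{JL2} involve the objective function. The recent convex hull descriptions of Zhang, Ouyang and Yang \cite{ZOY1,ZOY2} concern particular sets in the plane. There are also polynomial-time algebraic methods for problems with a fixed number of quadratic constraints \cite{Ba,Bi}, but they do not give valid inequalities. To our knowledge, the Sturm--Zhang theorem has had no counterpart for a general nonconvex constraint.

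We give such a counterpart. Our contributions are as follows.
\begin{itemize}
\item We introduce weighted RLT (WRLT) constraints, and also the relaxation $\rm(SDP_{GSRT^*})$ that uses the GSRT constraints of all decompositions. For every instance of (P), the chain (\ref{JLchain}) improves to
\[
v({\rm P})\ge v({\rm SDP_{WRLT}})\ge v({\rm SDP_{GSRT^*}})\ge\max\{v({\rm SDP_{GSRT\mbox{-}A}}),v({\rm SDP_{GSRT\mbox{-}B}})\}.
\]
An example shows that GSRT-B does not dominate GSRT-A, which was left open in \cite{JL}.
\item For one nonconvex quadratic constraint with one linear constraint, or two parallel ones, \emph{the first two inequalities are equalities}. Both relaxations describe the closed lifted convex hull of the feasible set (Theorem \ref{main}). No Slater, boundedness, range or eigenvalue condition is needed. The proof rests on a new theorem of the alternative (Theorem \ref{alt}).
\item We study finite relaxations of this hull. One of polylogarithmic size in $1/\epsilon$ is $\epsilon$-accurate (Theorem \ref{approx}), but in general none is exact (Theorem \ref{noshadow}). Thus no finite combination of the semidefinite representable valid inequalities in the literature can give our exactness result.
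\end{itemize}

Section 2 recalls the GSRT constraints, derives the WRLT constraints and compares the two. Section 3 proves exactness. Sections 4 and 5 contain the positive and the negative result on finite relaxations, and Section 6 concludes.

\textbf{Notation}
The optimal value of a problem, understood as an infimum, is $v(\cdot)$. For symmetric matrices, $A\cdot B=\tr(AB)$ and $A[y]=y^TAy$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $\norm{\cdot}_F$ is the Frobenius norm. Vertical concatenation is written $(a;b)$, and $u^\perp=\{y:u^Ty=0\}$. Coordinates in $\R^{n+1}$ and $\R^{m+1}$ are numbered from $0$, and $s>0$ means that all entries of $s$ are positive.

\section{Weighted RLT constraints}
This section restates the known relaxations in homogeneous form, for an arbitrary decomposition, and then introduces the new constraints.

\subsection{Preliminary}
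Put $d_0=0$ and
\[
y=\begin{pmatrix}1\\x\end{pmatrix},\quad Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix},\quad
G_i=\begin{pmatrix}d_i&c_i^T/2\\c_i/2&Q_i\end{pmatrix},\quad
g_0=\begin{pmatrix}1\\0\end{pmatrix},\quad g_j=\begin{pmatrix}b_j\\-a_j\end{pmatrix}.
\]
The constraints of (P) read $G_i[y]\le0$ and $g_j^Ty\ge0$, and $Y$ linearizes $yy^T$. Every relaxation below minimizes $G_0\cdot Y$. The strongest possible one has the feasible set
\[
\cH=\operatorname{cl\,conv}\{yy^T:\ y=(1;x),\ x\text{ feasible for (P)}\},
\]
and its value is $v({\rm P})$.

The relaxation (SDP) has the constraints $Y\succeq0$, $Y_{00}=1$, $G_i\cdot Y\le0$ for $i\ge1$, and $g_j^TYg_0\ge0$. Adding $g_j^TYg_k\ge0$ gives $\rm(SDP_{RLT})$. Each convex constraint has an SOC form $\norm{A_iy}\le f_i^Ty$, and adding $\norm{A_iYg_j}\le f_i^TYg_j$ gives $\rm(SDP_{SOC\mbox{-}RLT})$. We denote the feasible set of this last relaxation by $\cB$. It is closed and convex, and it contains $\cH$.

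A \emph{decomposition} of $G_i$ is a pair of matrices $(L_i,M_i)$ with $G_i=L_i^TL_i-M_i^TM_i$. Let $\cD$ be a choice of one decomposition for each $i\in\cN$. With $z_i=\norm{M_iy}$, a feasible point satisfies $\norm{L_iy}\le z_i$ and $\norm{M_iy}\le z_i$. Following \cite{JL}, multiply these by $g_j^Ty$, and let $\omega_i$ and $Z$ linearize $z_iy$ and $zz^T$. With $\Omega$ the matrix whose columns are the $\omega_i$, this gives the GSRT constraints
\begin{equation}\label{gsrt}
\begin{gathered}
\norm{L_iYg_j}\le g_j^T\omega_i,\quad\norm{M_iYg_j}\le g_j^T\omega_i,\quad Z_{ii}=M_i^TM_i\cdot Y,\qquad i\in\cN,\ 0\le j\le m,\\
\begin{pmatrix}Y&\Omega\\ \Omega^T&Z\end{pmatrix}\succeq0 .
\end{gathered}
\end{equation}
The relaxation with $Y\in\cB$ and (\ref{gsrt}) is denoted by $({\rm SDP}_{\cD})$.

Let $Q_i=\hat L_i^T\hat L_i-\hat M_i^T\hat M_i$ be the splitting of $Q_i$ by the signs of its eigenvalues. The relaxations $\rm(SDP_{GSRT\mbox{-}A})$ and $\rm(SDP_{GSRT\mbox{-}B})$ of \cite{JL} correspond to
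\begin{align*}
\text{A:}\quad&L_iy=\big(\hat L_ix;\tfrac12(c_i^Tx+d_i+1)\big),&&M_iy=\big(\hat M_ix;\tfrac12(c_i^Tx+d_i-1)\big),\\
\text{B:}\quad&L_iy=\big(\hat L_i(x+\hat x_i);\sqrt{\max\{\delta_i,0\}}\big),&&M_iy=\big(\hat M_i(x+\hat x_i);\sqrt{\max\{-\delta_i,0\}}\big),
\end{align*}
where $\hat x_i=\frac12Q_i^\dagger c_i$, $\delta_i=d_i-\frac14c_i^TQ_i^\dagger c_i$, and $Q_i^\dagger$ is the pseudoinverse. Type B requires $c_i\in{\rm Range}(Q_i)$, and statements about it refer to that case. We define $\rm(SDP_{GSRT^*})$ by requiring that $Y\in\cB$ and that, for \emph{every} $\cD$, system (\ref{gsrt}) have a solution $(\Omega,Z)$.

The variables $\Omega$ and $Z$ can be eliminated. For $s\in\R^{m+1}_+$ let $g(s)=\sum_{j=0}^ms_jg_j$ and
\[
\varphi_{L,M}(s,Y)=2\sum_{j=0}^ms_j\max\{\norm{LYg_j},\norm{MYg_j}\}-M^TM\cdot Y-Y[g(s)] .
\]
This function is convex in $Y$, and it is concave in $s$ when $Y\succeq0$.

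\begin{lem}\label{elim}
Let $Y\succeq0$. System (\ref{gsrt}) has a solution $(\Omega,Z)$ if and only if $\varphi_{L_i,M_i}(s,Y)\le0$ for all $i\in\cN$ and all $s>0$.
\end{lem}
\begin{proof}
Write $r_{ij}=\max\{\norm{L_iYg_j},\norm{M_iYg_j}\}$. If (\ref{gsrt}) holds, then
\[
2\sum_js_jr_{ij}\le2g(s)^T\omega_i\le Y[g(s)]+Z_{ii},
\]
which is the stated inequality.

Conversely, the inequalities extend to $s\ge0$ by continuity. Consider the convex program
\[
\min\{\norm{\zeta}^2:\ g_j^TY^{1/2}\zeta\ge r_{ij},\ 0\le j\le m\}.
\]
Its dual value is $\sup_{s\ge0}\{2\sum_js_jr_{ij}-Y[g(s)]\}\le M_i^TM_i\cdot Y$. As this is finite, the program is feasible by Farkas' lemma. By strong duality it has a solution $\zeta_i$ with $\norm{\zeta_i}^2\le M_i^TM_i\cdot Y$. Set $\omega_i=Y^{1/2}\zeta_i$, $Z_{ii}=M_i^TM_i\cdot Y$, and $Z_{ii'}=\zeta_i^T\zeta_{i'}$ for $i\ne i'$. The block matrix in (\ref{gsrt}) is then a Gram matrix plus a nonnegative diagonal matrix, so (\ref{gsrt}) holds.
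\end{proof}

\subsection{WRLT constraints}
Fix a weight vector $s>0$. At a feasible point we have $g(s)^Ty\ge s_0>0$, so we may introduce symmetric matrices
\[
Y_j\quad\text{as linearizations of}\quad\frac{g_j^Ty}{g(s)^Ty}\,yy^T,\qquad j=0,\ldots,m .
\]
They satisfy the following system, which we call the \emph{WRLT constraints} with weight $s$:
\begin{equation}\label{wrlt}
Y=\sum_{j=0}^ms_jY_j,\qquad Y_j\succeq0,\qquad G_i\cdot Y_j\le0,\qquad Y_jg_k=Y_kg_j\qquad(1\le i\le l,\ 0\le j,k\le m).
\end{equation}
Let $\cW(s)$ be the set of $Y$ for which (\ref{wrlt}) is solvable. It is a convex cone, and it is closed because $0\preceq s_jY_j\preceq Y$. Hence $\cH\subseteq\cW(s)$, and we obtain the relaxation
\[
{\rm(SDP_{WRLT})}\qquad\min\{G_0\cdot Y:\ Y\in\cB,\ Y\in\cW(s)\text{ for all }s>0\}.
\]

For fixed $s$, and after a projective change of variables, (\ref{wrlt}) consists of moment constraints of degree three in the sense of Lasserre \cite{La} and Parrilo \cite{Pa}. What matters here is that the denominator varies. A related effect was found by Dickinson et al.\ \cite{DDGH}: every $5\times5$ copositive matrix can be scaled into Parrilo's first-level cone.

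No decomposition occurs in (\ref{wrlt}), yet the system accounts for all of them.

\begin{lem}\label{dom}
If $Y\in\cW(s)$, then $\varphi_{L,M}(s,Y)\le0$ for every $i\in\cN$ and every decomposition $(L,M)$ of $G_i$.
\end{lem}
\begin{proof}
Let $g=g(s)$. By (\ref{wrlt}), $Yg_j=\sum_ks_kY_kg_j=Y_jg$ and $L^TL\cdot Y_j\le M^TM\cdot Y_j$. For $C\in\{L,M\}$ it follows that
\[
2\norm{CYg_j}\le2\|CY_j^{1/2}\|_F\,\|Y_j^{1/2}g\|\le C^TC\cdot Y_j+Y_j[g]\le M^TM\cdot Y_j+Y_j[g].
\]
Take the maximum over $C$, multiply by $s_j$ and sum over $j$.
\end{proof}

\begin{thm}\label{chain}
For every instance of {\rm(P)} and every choice $\cD$ of decompositions, including types A and B,
\[
v({\rm P})\ge v({\rm SDP_{WRLT}})\ge v({\rm SDP_{GSRT^*}})\ge v({\rm SDP}_{\cD})\ge v({\rm SDP_{SOC\mbox{-}RLT}}).
\]
If $\cB$ is bounded and $\tau<v({\rm SDP}_\cD)$, then one weight per nonconvex constraint suffices to reach $\tau$: there are $s^i>0$, $i\in\cN$, such that $G_0\cdot Y>\tau$ on $\cB\cap\bigcap_{i\in\cN}\cW(s^i)$.
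\end{thm}
\begin{proof}
By Lemmas \ref{elim} and \ref{dom}, the feasible sets are nested in the space of $Y$. This proves the chain.

Write $\varphi_i=\varphi_{L_i,M_i}$, and let $\cB_\tau=\{Y\in\cB:G_0\cdot Y\le\tau\}$, which we may assume nonempty. By Lemma \ref{elim}, each $Y\in\cB_\tau$ has $\varphi_i(s,Y)>0$ for some pair $(i,s)$ with $s>0$. By compactness, finitely many pairs suffice. By the minimax theorem, a convex combination of these finitely many convex functions of $Y$ is positive on $\cB_\tau$. Replace the weights belonging to the same $i$ by their corresponding average $s^i$. Concavity in $s$ gives $\sum_i\theta_i\varphi_i(s^i,Y)>0$ on $\cB_\tau$, with $\theta_i\ge0$. By Lemma \ref{dom}, no point of $\cB_\tau$ lies in all the $\cW(s^i)$.
\end{proof}

In the next two examples $n=l=m=1$, and we write $\omega_1=(z;S)$.

\textbf{Example 1}
Consider $\min\{x:1+\frac32x-x^2\le0,\ x\ge0\}$, whose value is $2$. For type A, (\ref{gsrt}) gives $z\ge1+\frac34x$, $S\ge\frac54X$ and $Z=\frac{25}{16}X$. The quadratic form of the block matrix at $(0;\frac54;-1)$ is $\frac{25}{16}X-\frac52S+Z\le0$, so this vector lies in its kernel. Thus $z=\frac54x$ and $x\ge2$. For type B we have $Ly=\frac54$ and $My=x-\frac34$, up to zero rows, and
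\[
(x,X,z,S,Z)=\big(1,3,\tfrac54,\tfrac94,\tfrac{33}{16}\big)
\]
is feasible. Therefore $v({\rm SDP_{GSRT\mbox{-}B}})\le1<2=v({\rm SDP_{GSRT\mbox{-}A}})$. The dominance of B over A, observed numerically and posed as an open problem in \cite[Remark 2.4 and Section 6]{JL}, fails in general.

\textbf{Example 2}
Consider $\min\{x:1-x^2\le0,\ x\ge-\frac12\}$, whose value is $1$. Both types give $Ly=1$ and $My=x$, up to zero rows. The point $(x,X,z,S,Z)=(\frac12,\frac54,1,1,\frac54)$ is feasible, so both bounds are at most $\frac12$. Now take $s=(\frac12;1)$, so that $g(s)=(1;1)$. Then (\ref{wrlt}) gives $Y_0g(s)=Yg_0=(1;x)$, and
\[
x-1=(-1;1)^TY_0(1;1)=-G_1\cdot Y_0\ge0 .
\]
A single weight closes the gap.

\section{Exactness over a half-space or a slab}
We now show that the gap closes for a whole class of problems. The first step is an S-lemma with linear side constraints.

\subsection{A theorem of the alternative}
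Let $F,G$ be arbitrary symmetric matrices of order $n+1$, and let $u_1,u_2\in\R^{n+1}$. Consider the system
\begin{equation}\label{sysI}
F[y]\le0,\qquad G[y]\le0,\qquad u_1^Ty\ge0,\qquad u_2^Ty\ge0,\qquad y\ne0 .
\end{equation}
We use Yuan's lemma \cite{Yu}: if $\max\{F[y],G[y]\}\ge0$ on a subspace, then some convex combination of $F$ and $G$ is positive semidefinite on it. If the maximum is positive at all nonzero points of the subspace, the combination can be taken positive definite there. To see this, apply the lemma to $F-\epsilon I$ and $G-\epsilon I$ for small $\epsilon>0$. The rank-one subtraction in the next proof is a device of Sturm and Zhang \cite{SZ}.

\begin{lem}\label{key}
Suppose that $W_1,W_2\succeq0$ are not both zero and that
\begin{equation}\label{pair}
W_1u_1=W_2u_2,\qquad F\cdot W_k\le0,\qquad G\cdot W_k\le0\qquad(k=1,2).
\end{equation}
Then (\ref{sysI}) has a solution.
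\end{lem}
\begin{proof}
Assume it has none, and let $V=\{y:(u_1^Ty)(u_2^Ty)\ge0\}$. Quadratic forms are even, so
\begin{equation}\label{pos}
\max\{F[y],G[y]\}>0\qquad\text{for all }y\in V\setminus\{0\}.
\end{equation}
Since $u_k^\perp\subseteq V$, there are $\alpha_k,\beta_k\ge0$ such that $F_k=\alpha_kF+\beta_kG$ is positive definite on $u_k^\perp$. By (\ref{pair}), $F_k\cdot W_k\le0$.

Let $\bar y=W_1u_1=W_2u_2$. If $\bar y=0$, the range of $W_k$ lies in $u_k^\perp$, which forces $W_1=W_2=0$. Hence $\bar y\ne0$, and $u_k^T\bar y=W_k[u_k]>0$ for both $k$. By (\ref{pos}) and the symmetry between $F$ and $G$, we may assume $F[\bar y]>0$.

The matrices
\[
R_k=W_k-\frac{\bar y\bar y^T}{u_k^T\bar y}
\]
are positive semidefinite by the Cauchy--Schwarz inequality, and $R_ku_k=0$. They are nonzero, because $F\cdot W_k\le0<F[\bar y]$. Thus $F_k\cdot R_k>0$, and so $F_k[\bar y]<0$. This implies $\beta_k>0$ and $G[\bar y]<0$. Define
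\[
H=F[\bar y]\,G-G[\bar y]\,F .
\]
This is a positive combination of $F$ and $G$ with $H[\bar y]=0$. It has two properties.
\begin{itemize}
\item[(a)] If $y\in V\setminus\{0\}$ and $H[y]\le0$, then $F[y]\ne0$. Otherwise $G[y]\le0$ as well, contradicting (\ref{pos}).
\item[(b)] If $y\in u_k^\perp\setminus\{0\}$ and $H[y]\le0$, then $F[y]<0$. This follows from the identity $\beta_kH=F[\bar y]F_k-F_k[\bar y]F$, since $F[\bar y]F_k[y]>0$ and $F_k[\bar y]<0$.
\end{itemize}

We have $H\cdot R_1=H\cdot W_1\le0$, and $R_1$ is a nonempty sum of matrices $ww^T$ with $0\ne w\in u_1^\perp$. One of these vectors satisfies $H[w]\le0$. Choose its sign so that $u_2^Tw\ge0$. By (b), $F[w]<0<F[\bar y]$, so the line $y(t)=w+t\bar y$ avoids the origin. Along it,
\[
H[y(t)]=H[w]+2t\,\bar y^THw .
\]
If $\bar y^THw\le0$, consider the half-line $t\ge0$, on which both $u_k^Ty(t)$ are nonnegative. Otherwise consider the half-line $t\le-u_2^Tw/u_2^T\bar y$, on which $t\le0$ and both $u_k^Ty(t)$ are nonpositive.

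In either case, $y(t)\in V\setminus\{0\}$ and $H[y(t)]\le0$ on the whole half-line. Its endpoint lies in $u_1^\perp$ or $u_2^\perp$, so $F$ is negative there by (b). But $F[y(t)]\to+\infty$ as $|t|\to\infty$. Hence $F$ vanishes somewhere on the half-line, contradicting (a).
\end{proof}

\begin{thm}\label{alt}
System (\ref{sysI}) has no solution if and only if there are $\alpha_1,\alpha_2>0$, $\beta_1,\beta_2\ge0$ and $h\in\R^{n+1}$ such that
\begin{equation}\label{sysII}
\alpha_1F+\beta_1G-(u_1h^T+hu_1^T)\succ0,\qquad\alpha_2F+\beta_2G+(u_2h^T+hu_2^T)\succ0 .
\end{equation}
\end{thm}
\begin{proof}
A solution $y$ of (\ref{sysI}) contradicts the first inequality if $h^Ty\ge0$, and the second if $h^Ty\le0$.

Conversely, suppose that (\ref{sysII}) is infeasible. Its inequalities are strict, so it stays infeasible when $\alpha_k=0$ is allowed. The pairs of left-hand sides then form a convex cone that misses the open cone of pairs of positive definite matrices. Separation gives a nonzero pair $W_1,W_2\succeq0$ whose inner product with every element of the first cone is nonpositive. This is (\ref{pair}), and Lemma \ref{key} applies.
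\end{proof}

\subsection{The lifted convex hull}
From now on we work under the following assumption.
\begin{itemize}
\item[(A)] Problem (P) is feasible, $l=1$, and $Q_1$ is not positive semidefinite. Either $m=1$ and $a_1\ne0$ (a half-space), or $m=2$, $a_2=-a_1\ne0$ and $b_1+b_2>0$ (a slab).
\end{itemize}
Write $G=G_1$. Let $(u_1,u_2)=(g_0,g_1)$ for a half-space and $(u_1,u_2)=(g_1,g_2)$ for a slab. In both cases $u_1$ and $u_2$ are linearly independent. Define
\[
K=\{y:G[y]\le0,\ u_1^Ty\ge0,\ u_2^Ty\ge0\},\qquad\cK=\operatorname{conv}\{yy^T:y\in K\}.
\]
The cone $\cK$ is closed, since it is generated by a compact set of matrices of trace one. The next lemma shows that homogenization creates no spurious points at infinity.

\begin{lem}\label{homog}
Under {\rm(A)}, $\cK$ is the closed conic hull of $\cH$, and $\cH=\{Y\in\cK:Y_{00}=1\}$.
\end{lem}
\begin{proof}
Every $y\in K$ has $y_0\ge0$; for a slab this follows from $g_1+g_2=(b_1+b_2)g_0$. The points of $K$ with $y_0>0$ are the positive multiples of the vectors $(1;x)$ with $x$ feasible. Let $y=(0;r)\in K$, so that $Q_1[r]\le0$. If the feasible set contains a half-line with direction $r$ or $-r$, then $yy^T$ lies in the closed conic hull of $\cH$.

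For a slab we have $a_1^Tr=0$. If $x$ is feasible, the constraint function is concave along $x+tr$ and nonpositive at $t=0$. It is therefore nonpositive on a half-line.

For a half-space, let $e$ be an eigenvector of $Q_1$ with a negative eigenvalue, signed so that $e^TQ_1r\le0$. Then $Q_1[r+\epsilon e]<0$ for all $\epsilon>0$. Hence $r$ is a limit of vectors $r'$ with $Q_1[r']<0$ and $a_1^Tr'\ne0$. For each of these, $tr'$ is feasible for all large $|t|$ of one sign. Passing to the limit proves the first claim.

For the second, approximate $Y\in\cK$ with $Y_{00}=1$ by elements of the conic hull of $\cH$, and divide these by their $(0,0)$ entries.
\end{proof}

The certificate (\ref{sysII}) tells us which decomposition and which weight to use.

\begin{lem}\label{cert}
Assume {\rm(A)}, and let $F[y]>0$ on $K\setminus\{0\}$. There are a decomposition $(L,M)$ of $G$ and a weight $s>0$ such that
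\[
Y\succeq0,\quad G\cdot Y\le0,\quad\varphi_{L,M}(s,Y)\le0\qquad\Longrightarrow\qquad F\cdot Y\ge0 .
\]
\end{lem}
\begin{proof}
Choose $\eta>0$ such that $F-\eta I$ is still positive on $K\setminus\{0\}$. Apply Theorem \ref{alt} to $F-\eta I$ and $G$, and divide the $k$th inequality by $\alpha_k$. After renaming the $\beta_k$, we have
\[
P_1:=F-\eta I+\beta_1G-(p_1h^T+hp_1^T)\succ0,\qquad P_2:=F-\eta I+\beta_2G+(p_2h^T+hp_2^T)\succ0,
\]
where $p_k$ is a positive multiple of $u_k$.

We make three normalizations. First, by a small increase of $\beta_1$ and, if needed, by exchanging the indices and replacing $h$ with $-h$, we may assume $\beta_1>\beta_2$. Second, dividing $F,\eta,\beta_1,\beta_2,h$ by $\beta_1-\beta_2$, we may assume $\beta_1-\beta_2=1$. Third, replacing $(p_1,p_2,h)$ with $(tp_1,tp_2,h/t)$ for large $t$, we may assume $P_k\succeq\frac14hh^T$.

With $p=p_1+p_2$ we now have $G=P_1-P_2+ph^T+hp^T$. Therefore
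\[
L=\begin{pmatrix}(P_1-\frac14hh^T)^{1/2}\\(p+\frac12h)^T\end{pmatrix},\qquad
M=\begin{pmatrix}(P_2-\frac14hh^T)^{1/2}\\(p-\frac12h)^T\end{pmatrix}
\]
is a decomposition of $G$, and $M^TM\cdot Y=P_2\cdot Y+Y[p]-h^TYp$.

Define $\bar s\ge0$ by $\bar s_jg_j=p_k$ when $g_j=u_k$, and by $\bar s_0=0$ in the case of a slab. Then $g(\bar s)=p$. Let $Y\succeq0$ and $G\cdot Y\le0$. Bounding $\norm{MYp_1}$ and $\norm{LYp_2}$ from below by the last entries of these vectors, we get
\begin{align*}
\varphi_{L,M}(\bar s,Y)&\ge2(p-\tfrac12h)^TYp_1+2(p+\tfrac12h)^TYp_2-M^TM\cdot Y-Y[p]\\
&=2h^TYp_2-P_2\cdot Y\\
&=-(F-\eta I+\beta_2G)\cdot Y\ \ge\ \eta\tr Y-F\cdot Y .
\end{align*}
For a half-space take $s=\bar s$. For a slab, obtain $s$ by raising $\bar s_0$ to $\epsilon>0$. This lowers $\varphi_{L,M}$ by at most $(2\epsilon\norm p+\epsilon^2)\tr Y$, which is at most $\eta\tr Y$ for small $\epsilon$. In both cases $\varphi_{L,M}(s,Y)\ge-F\cdot Y$.
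\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Assume {\rm(A)}.
\begin{itemize}
\item[\rm(i)] The feasible sets of $\rm(SDP_{WRLT})$ and $\rm(SDP_{GSRT^*})$ both equal $\cH$. Consequently, for all $Q_0$ and $c_0$,
\[
v({\rm P})=v({\rm SDP_{WRLT}})=v({\rm SDP_{GSRT^*}}).
\]
\item[\rm(ii)] Suppose also that $Q_0[r]>0$ whenever $0\ne(0;r)\in K$. Then
\[
v({\rm P})=\sup_{s>0}\ \inf\{G_0\cdot Y:Y\in\cB\cap\cW(s)\}=\sup_{\cD}v({\rm SDP}_\cD).
\]
Moreover, $\tau<v({\rm P})$ if and only if (\ref{sysII}) is feasible for $F=G_0-\tau g_0g_0^T$.
\end{itemize}
\end{thm}
\begin{proof}
(i) By Section 2, $\cH$ is contained in the first feasible set, and the first in the second. Let $Y$ be feasible for $\rm(SDP_{GSRT^*})$, and suppose $Y\notin\cK$. Separation gives a matrix $F$ with $F\cdot Y<0$ and $F[y]\ge0$ on $K$. After adding a small multiple of $I$, we still have $F\cdot Y<0$, and $F$ is positive on $K\setminus\{0\}$. Take $(L,M)$ and $s$ from Lemma \ref{cert}. Lemma \ref{elim} gives $\varphi_{L,M}(s,Y)\le0$, so $F\cdot Y\ge0$, a contradiction. Thus $Y\in\cK$, and $Y\in\cH$ by Lemma \ref{homog}.

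(ii) An unbounded feasible sequence with objective values bounded above would have a limiting direction $r\ne0$ with $(0;r)\in K$ and $Q_0[r]\le0$. Hence the minimum in (P) is attained. It follows that $\tau<v({\rm P})$ if and only if $F=G_0-\tau g_0g_0^T$ is positive on $K\setminus\{0\}$. Theorem \ref{alt} now gives the last assertion. For such $\tau$, take $\cD=(L,M)$ and $s$ from Lemma \ref{cert}. By Lemmas \ref{elim} and \ref{dom}, the inequality $G_0\cdot Y\ge\tau$ holds on the feasible set of $({\rm SDP}_\cD)$ and on $\cB\cap\cW(s)$. Let $\tau$ increase to $v({\rm P})$.
\end{proof}

\begin{rem}
The condition in {\rm(ii)} holds if the feasible set is bounded, by Lemma \ref{homog}. It also holds if $Q_0+\lambda Q_1\succ0$ for some $\lambda\ge0$. Under it, $v({\rm P})$ can be found by bisection on $\tau$. Each step tests two linear matrix inequalities (LMIs) of order $n+1$ in $n+5$ scalar variables.
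\end{rem}

\section{A finite relaxation with exponentially small error}
In this section the infinitely many weights are replaced by one denominator with geometrically spaced roots. The choice of roots is modeled on Newman's rational approximation of $|x|$ \cite{Ne}.

We assume (A) and scale $u_1,u_2$ to unit length. We also assume that the second smallest eigenvalue $-\gamma$ of $G$ is negative. Otherwise $G$ has exactly one negative eigenvalue, and $G[y]\le0$ is just a disjunction of two SOC constraints. Put
\[
\kappa=1+\frac{\norm G}{\gamma},\qquad\Gamma=\frac{2\kappa}{2-\norm{u_1-u_2}}\ \ge\kappa .
\]
For an integer $J\ge1$ let
\[
D(t_1,t_2)=\prod_{k=-J}^J(t_2+9^kt_1)^{2J},\qquad d=\deg D=2J(2J+1).
\]
Note that $D(t_1,t_2)=D(t_2,t_1)$. Introduce symmetric matrix variables $T_0,\ldots,T_d$. Let $\Lambda$ be the linear map on binary forms of degree $d$ with $\Lambda(t_1^kt_2^{d-k})=T_k$. We define $\cT_J$ as the set of matrices $Y=\Lambda(D)$ for which
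\begin{equation}\label{hankel}
\begin{gathered}
T_ku_1=T_{k+1}u_2\quad(0\le k<d),\\
\big(T_{i+j+e}\big)_{i,j=0}^{d/2-e}\succeq0,\qquad\big(-G\cdot T_{i+j+e}\big)_{i,j=0}^{d/2-e}\succeq0\qquad(e=0,1).
\end{gathered}
\end{equation}

\begin{thm}\label{approx}
We have $\cK\subseteq\cT_J$, and every $Y\in\cT_J$ satisfies
\[
\min_{Y'\in\cK}\norm{Y-Y'}_F\le3^{1-J}\,\Gamma\tr Y .
\]
Thus four LMIs of order $O(n\log^2(\Gamma/\epsilon))$ give an error of at most $\epsilon\tr Y$, for $0<\epsilon\le\frac12$.
\end{thm}
\begin{proof}
For $y\in K$ take $t=(u_1^Ty,u_2^Ty)$ if this pair is nonzero, and $t=(1,1)$ otherwise. The matrices $T_k=t_1^kt_2^{d-k}yy^T/D(t)$ satisfy (\ref{hankel}) and give $Y=yy^T$. So $\cK\subseteq\cT_J$.

Let $Y\in\cT_J$. We use two facts about binary forms of degree $d$.
\begin{itemize}
\item[(a)] If $\pi\ge0$ on $\R^2_+$, then $\Lambda(\pi)\succeq0$ and $G\cdot\Lambda(\pi)\le0$. Indeed, by the Markov--Luk\'acs theorem, $\pi=\pi_0+t_1t_2\pi_1$ with sums of squares $\pi_0,\pi_1$ of degrees $d$ and $d-2$, and (\ref{hankel}) applies.
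\item[(b)] If $t_1\pi=t_2\pi'$, then $\Lambda(\pi)u_1=\Lambda(\pi')u_2$. This follows by linearity from the equations in (\ref{hankel}).
\end{itemize}
By (a), $T_k\succeq0$, $Y\succeq0$ and $G\cdot Y\le0$. Moreover, $u_2^TT_ku_1$ equals $T_{k+1}[u_2]$ for $k<d$ and $T_{d-1}[u_1]$ for $k=d$. Since $D$ has nonnegative coefficients, $u_2^TYu_1\ge0$.

The distance from $Y$ to $\cK$ is the supremum of $-F\cdot Y$ over all $F$ with $\norm F_F\le1$ that are nonnegative on $K$. By density, we may assume that $F$ is positive on $K\setminus\{0\}$. Theorem \ref{alt} gives $\beta_k\ge0$, $\sigma>0$ and $h$ with
\begin{equation}\label{two}
F+\beta_1G\succ u_1h^T+hu_1^T,\qquad F+\beta_2G\succ-\sigma^{-1}(u_2h^T+hu_2^T).
\end{equation}
The definition of $\cT_J$ is symmetric in $u_1,u_2$, so we may assume $\sigma\le1$.

Each $u_k^\perp$ contains a unit vector $w$ with $G[w]\le-\gamma$. Evaluating (\ref{two}) there gives $\beta_k\le1/\gamma$, so $\norm{F+\beta_kG}\le\kappa$. For a unit vector $u$, the largest eigenvalue of $uh^T+hu^T$ is $\norm h+u^Th$. Therefore
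\[
\norm h+u_1^Th\le\kappa,\qquad\norm h-u_2^Th\le\sigma\kappa .
\]
Adding these inequalities yields $\norm h\le\Gamma$.

\emph{Case 1: $\sigma\le9^{-J}$.} The vector $h'=h-\norm hu_2$ satisfies
\[
\norm{h'}^2=2\norm h(\norm h-u_2^Th)\le2\sigma\Gamma^2 .
\]
By the first inequality in (\ref{two}) and $u_2^TYu_1\ge0$,
\[
F\cdot Y\ge2h^TYu_1\ge2h'^TYu_1\ge-2\sqrt2\,3^{-J}\,\Gamma\tr Y .
\]

\emph{Case 2: $9^{-J}<\sigma\le1$.} Let $D^-(t_1,t_2)=D(t_1,-t_2)$, so that $0\le D^-\le D$ on $\R^2_+$. Let
\[
\rho=\prod_{k=-J}^J\Big(\frac{\sigma-9^k}{\sigma+9^k}\Big)^{2J}.
\]
Some $k$ has $\sigma/9^k\in[\frac13,3]$, and hence $0\le\rho\le4^{-J}$. The form $D-\rho D^-$ vanishes at $(1,-\sigma)$. So
\[
\pi=\frac{\sigma t_1(D-\rho D^-)}{\sigma t_1+t_2}
\]
is a form of degree $d$. It satisfies $0\le\pi\le D$ on $\R^2_+$, and $t_2\pi=\sigma t_1(D-\pi-\rho D^-)$. Take the inner products of the two inequalities in (\ref{two}) with $\Lambda(D-\pi)$ and $\Lambda(\pi)$, respectively, and add. By (a) and (b),
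\[
F\cdot Y\ge2h^T\Lambda(D-\pi)u_1-2\sigma^{-1}h^T\Lambda(\pi)u_2=2\rho\,h^T\Lambda(D^-)u_1\ge-2\cdot4^{-J}\,\Gamma\tr Y ,
\]
where the last step uses $0\preceq\Lambda(D^-)\preceq Y$.

In both cases $-F\cdot Y\le3^{1-J}\Gamma\tr Y$.
\end{proof}

\section{Nonexistence of an exact finite relaxation}
We finally show that the error in Theorem \ref{approx} cannot be removed by any finite construction. A \emph{spectrahedral shadow} is a linear image of the solution set of an LMI. This class is closed under linear images, linear sections, conic hulls, closures and dual cones \cite[Chapter 3]{NP}.

We need two known results. For a finite set $\mathcal A\subset\mathbb Z_{\ge0}^k$, let $P_+(\mathcal A)$ be the cone of polynomials with support in $\mathcal A$ that are nonnegative on $\R^k$.
\begin{itemize}
\item[(F1)] If $P_+(\mathcal A)$ is a spectrahedral shadow, then there is an integer $d\ge1$ such that $p(z_1^d,\ldots,z_k^d)$ is a sum of squares for every $p\in P_+(\mathcal A)$. This is due to Bodirsky, Kummer and Thom \cite[Theorem 3.15]{BKT}.
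\item[(F2)] Let ${\rm Horn}(z)=(z_1+\cdots+z_5)^2-4(z_1z_2+z_2z_3+z_3z_4+z_4z_5+z_5z_1)$. There is no integer $d\ge1$ for which ${\rm Horn}(z_1^d,\ldots,z_5^d)$ is a sum of squares; see \cite{PR} and \cite[Example 3.4]{BKT}.
\end{itemize}
These facts are combined in \cite{BKT} to treat the copositive cone. In our setting the Horn form appears only after rescaling around a point, a step in the spirit of Scheiderer's local argument \cite{Sc}.

\begin{thm}\label{noshadow}
The set $\cH$ is not a spectrahedral shadow in either of the following cases:
\begin{itemize}
\item[\rm(i)] the feasible set is $\{x\in\R^5:x_1x_2-x_3x_4\le0,\ x_5\ge0\}$;
\item[\rm(ii)] {\rm(A)} holds, and $G$ has at least four positive and four negative eigenvalues.
\end{itemize}
Hence, in these cases, every finite SDP relaxation whose constraints do not depend on the objective is strictly weaker than $\rm(SDP_{WRLT})$ for some objective.
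\end{thm}
\begin{proof}
\emph{Step 1.} We find a six-dimensional subspace $E$ with coordinates $(t_1,t_2,w_1,\ldots,w_4)$ on which $u_k^Ty=t_k$ and $G[y]=w_1w_2-w_3w_4$. In case (i), take the whole space.

In case (ii), $G$ is indefinite on every hyperplane. For an indefinite form, the null vectors outside the kernel span the space. Indeed, the vectors with nonzero value span it, and each of them lies in a plane of signature $(1,1)$. So there is $y_1\in u_2^\perp$ with $G[y_1]=0$, $u_1^Ty_1\ne0$ and $Gy_1\notin\R u_2$. The hyperplane $(Gy_1)^\perp$ differs from $u_2^\perp$, so it contains a vector $y_2$ with $G[y_2]=0$ and $u_2^Ty_2\ne0$.

On $U={\rm span}\{y_1,y_2\}$ the form $G$ vanishes, and $u_1^Ty,u_2^Ty$ are coordinates. The space $U'=(Gy_1)^\perp\cap(Gy_2)^\perp$ contains $U$, so
\[
U'=U\oplus(U'\cap u_1^\perp\cap u_2^\perp).
\]
The restriction of $G$ to $U'$ has at least two eigenvalues of each sign, and its kernel contains $U$. The second summand therefore contains a four-dimensional subspace of signature $(2,2)$. Its sum with $U$ is the required $E$.

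\emph{Step 2.} Suppose that $\cH$ is a spectrahedral shadow. By Lemma \ref{homog}, so is $\cK$, and so is its section by the linear conditions ${\rm Range}(Y)\subseteq E$ and $G\cdot Y=0$. This section is generated by the matrices $yy^T$ with $y$ in
\[
K_0=\{(t,w):\ t\ge0,\ w_1w_2=w_3w_4\}.
\]
By duality, the quadratic forms on $E$ that are nonnegative on $K_0$ form a spectrahedral shadow. The monomial map
\[
(\alpha,\beta,\nu,\xi,\eta)\mapsto(t,w)=(\alpha^2,\beta^2,\nu,\nu\xi\eta,\nu\xi,\nu\eta)
\]
sends $\R^5$ onto a dense subset of $K_0$. Let $\mathcal A$ be the set of exponents of all products of two of these six monomials, squares included. Substitution maps the above cone of forms linearly onto $P_+(\mathcal A)$. Thus $P_+(\mathcal A)$ is a spectrahedral shadow. Let $d$ be as in (F1).

\emph{Step 3.} Consider
\[
f(t,w)=(w_1-t_1-t_2)^2+w_2^2+w_3^2+w_4^2+2w_2(t_1-t_2).
\]
When $w_1w_2=w_3w_4$, we have
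\begin{align*}
f&=(w_1+w_2-t_1-t_2)^2+(w_3-w_4)^2+4w_2t_1\\
&=(w_1-w_2-t_1-t_2)^2+(w_3+w_4)^2-4w_2t_2 .
\end{align*}
Using the first line for $w_2\ge0$ and the second for $w_2\le0$, we see that $f\ge0$ on $K_0$.

For $\epsilon>0$ put $\xi'=(\xi-1)/\epsilon$ and $\eta'=(\eta-1)/\epsilon$, and let
\[
p_\epsilon(\alpha,\beta,\nu,\xi,\eta)=f(\alpha^2,\beta^2,\nu,\nu\xi'\eta',\nu\xi',\nu\eta').
\]
Each argument of $f$ is a linear combination of the six monomials, so $p_\epsilon\in P_+(\mathcal A)$. Hence $p_\epsilon(\alpha^d,\beta^d,\nu^d,\xi^d,\eta^d)$ is a sum of squares. In it, substitute
\[
\nu=1,\qquad\xi=1+\epsilon(b+a)/d,\qquad\eta=1+\epsilon(b-a)/d .
\]
We obtain sums of squares in $(\alpha,\beta,a,b)$ whose degrees are bounded independently of $\epsilon$. As $\epsilon\to0$, they converge coefficientwise to
\[
f(\alpha^{2d},\beta^{2d},1,b^2-a^2,b+a,b-a)={\rm Horn}(1,\alpha^{2d},a^2,b^2,\beta^{2d}),
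\]
where the equality is checked by expanding both sides. Sums of squares of bounded degree form a closed cone, so the limit is a sum of squares. Replace $a,b$ by $a^d,b^d$ and homogenize. Then ${\rm Horn}(z_1^{2d},\ldots,z_5^{2d})$ is a sum of squares, contradicting (F2).

For the last assertion, suppose that a finite SDP relaxation has the value $v({\rm P})$ for all objectives. The closure of its feasible set in the space of $Y$ is then $\cH$, so $\cH$ is a spectrahedral shadow. This is impossible, whereas $\rm(SDP_{WRLT})$ is exact by Theorem \ref{main}.
\end{proof}

\section{Concluding remark}
For one nonconvex quadratic constraint over a half-space or a slab, the gap left by GSRT-A and GSRT-B comes entirely from fixing the decomposition. It vanishes when all decompositions are used, and the WRLT constraints achieve this without computing any of them. For a general problem (P), Theorem \ref{main} shows that $\rm(SDP_{WRLT})$ implies every quadratic inequality that is valid for one nonconvex constraint together with one linear constraint. No further valid inequality can therefore be derived from such a pair alone.

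We make no exactness claim for two nonparallel linear constraints or for several quadratic constraints, and we have not carried out numerical experiments. It remains open whether denominators of a higher but bounded degree give exactness for a fixed number of linear constraints. How to choose the weights inside a branch and bound method is a further question.

\end{document}
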